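# On the Error Propagation of Independently Readable Shaping Codes for MLC Flash

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLC direct shaping code of Liu and Siegel needs the lower page in order to decode the upper page. Binning removes this dependence without increasing the asymptotic wear. We determine its price in error propagation. We consider long, sequentially programmed rate-1 pages with Gray-labeled level costs $c_0<c_1\le c_2<c_3$. The pages store independent, nonconstant i.i.d. sources, and the upper source is compressible. Suppose that the average cost is within $\varepsilon$ of the minimum and that the upper page can be decoded by itself when read without noise. We prove that, after a binary symmetric channel with fixed crossover probability $\rho>0$, the largest possible information left about an average source word is $\varepsilon^{\alpha+o(1)}$ as $\varepsilon\to0$. This holds for every $\rho$ up to an explicit threshold, and $\alpha$ is the ratio of the logarithms of two correlation coefficients. We also prove that at minimum cost any fixed positive noise level reduces every decoder to guessing. For any fixed positive word error rate below that of guessing, the largest tolerable noise level is $\Theta(1/\ln(1/\varepsilon))$. The converse bounds require neither linearity nor locality, and the matching codes are obtained by random coding.

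## I. Introduction

An MLC flash cell holds one bit of a *lower page* and one bit of an *upper page*. The lower page is programmed first, and each page is normally read without sensing the other. The wear of a cell depends on both bits. A *shaping code* uses redundancy in the data to favor the levels that cause little wear.

Sharon et al. [14] introduced rate-1 direct shaping codes for single-bit cells, and Liu et al. [7] determined the minimum average cost at a given rate. Liu and Siegel [8] analyzed error propagation in direct shaping codes and extended the codes to MLC flash. Their upper-page dictionary is selected by the lower-page codeword. As a result, the upper page can no longer be read by itself.

Independent reading can be restored by *binning*: each message is represented by many upper pages, and the encoder picks one that is cheap given the lower page. This is the method of Gel'fand and Pinsker [5] and of write-efficient memories [1]. Sharon and Alrod [13] used the same principle to reduce the number of sensing operations in flash memory. It is natural to ask whether some form of binning combines minimum cost, independent reading, and limited error propagation.

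The capacity theorem of [5] does not answer this question, since it allows most of the data to survive a small amount of noise. The closest results that we know concern special classes of codes. Gallager [3] and Sason and Urbanke [12] showed that parity checks must become long as a linear code approaches capacity, with average weight $\Omega(\ln(1/\varepsilon))$ at gap $\varepsilon$. Syndromes are therefore sensitive to noise. Shirani and Pradhan [15] proved a related loss of correlation for standard random ensembles. However, nonlinear codes can degrade more gracefully than linear ones [11], so such results do not settle the general case.

In this paper, we determine the exponent of the trade-off for arbitrary codes at low noise levels. Section II gives the model and the results. Section III proves the converse bounds. Its main step, Lemma 7, extends the log-convexity of noise stability from product distributions to distributions that are only close to a product in normalized divergence. Section IV constructs matching codes from Gaussian random fields.

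## II. Independently Readable Shaping Codes

### A. Cost Model and Codes

Logarithms are natural, $h$ is the binary entropy function, and strings are written in boldface. A wordline has $N=mn$ cells, where the parsing length $m$ is fixed and $n\to\infty$. As in [8], the pairs of lower and upper bits $(v,y)=11,10,00,01$ have costs $c(v,y)=c_0,c_1,c_2,c_3$. We assume that

$$c_0<c_1\le c_2<c_3 .$$

Both cost models in [8] satisfy this condition.

The lower data $\mathbf X^{L}$ and the upper data $\mathbf X=(X_1,\dots,X_n)$ are independent sequences of $n$ i.i.d. words from $\{0,1\}^m$, with laws $P^L$ and $P$. Their entropies per cell satisfy

$$a=H(P^L)/m\in(0,\ln2],\qquad b=H(P)/m\in(0,\ln 2).$$

These assumptions hold throughout. Let $p_{\max}$ and $p_{\min}$ be the largest and smallest positive values of $P$. The letter $K$ denotes a positive constant that depends only on the sources and costs and may change between occurrences.

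A *code* writes the lower page $\mathbf V=\phi_1(\mathbf X^L)$, where $\phi_1$ is a bijection of $\{0,1\}^N$. It then writes the upper page $\mathbf Y=\phi_2(\mathbf X,\mathbf V)\in\{0,1\}^N$. Both maps may depend on the source laws. The expected cost per cell is denoted by $C_n$.

A sequence of codes is *independently readable* if $\mathbf X$ can be decoded from $\mathbf Y$ alone with word error rate tending to zero. By Fano's inequality, this implies $H(\mathbf X|\mathbf Y)=o(n)$. The codes that we construct have vanishing block error probability.

### B. Minimum Cost

Define a law $Q$ for a pair of bits $(V,Y)$ by

$$Q(V=0)=\theta,\qquad Q(y|v)\propto e^{-c(v,y)/\mu},\tag{1}$$

where $\theta\le 1/2$ solves $h(\theta)=a$ and $\mu>0$ solves $H_Q(Y|V)=b$. Such a $\mu$ exists because this conditional entropy increases from $0$ to $\ln 2$, with positive derivative in $\mu$. Put $C^*=\mathbb E_Q\,c(V,Y)$. The next lemma is a two-page form of the standard divergence argument used in [7].

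**Lemma 1.** *Every code satisfies*

$$N(C_n-C^*)+\mu H(\mathbf X|\mathbf V,\mathbf Y)\ \ge\ K^{-1}D(P_{\mathbf{VY}}\|Q^N).$$

*Proof.* Write $c(v,y)=A_v-\mu\ln Q(y|v)$, where $A_v=-\mu\ln\sum_y e^{-c(v,y)/\mu}$. Since $c_2>c_0$ and $c_3>c_1$, we have $A_0>A_1$.

If $\theta<1/2$, then $A_v=\text{const}-\mu_1\ln Q(v)$ for some $\mu_1>0$. Using $H(\mathbf V)=Na$, we get

$$N(C_n-C^*)=\mu_1D(P_{\mathbf V}\|Q_V^N)+\mu D(P_{\mathbf Y|\mathbf V}\|Q_{Y|V}^N\,|\,P_{\mathbf V})+\mu\big(H(\mathbf Y|\mathbf V)-Nb\big).$$

If $\theta=1/2$, then $\mathbf V$ is uniform and the identity holds with $\mu_1=1$. Finally, $H(\mathbf Y|\mathbf V)=Nb-H(\mathbf X|\mathbf V,\mathbf Y)$, and the chain rule gives the claim. ∎

Thus $C^*$ is an asymptotic lower bound even for decoders that read both pages. Binning attains it with independent reading; this also follows from Section IV by diagonalization.

We say that a sequence has *excess cost at most* $\varepsilon$ if $\limsup C_n\le C^*+\varepsilon$. For an independently readable sequence with this property, Lemma 1 gives

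$$\Delta:=\frac{D(P_{\mathbf{VY}}\|Q^N)+H(\mathbf X|\mathbf Y)}{n}\le K\varepsilon+o(1).\tag{2}$$

### C. Main Results

Let $\mathbf Y'$ be the output of a binary symmetric channel BSC($\rho$) with input $\mathbf Y$. The information left about an average word is

$$J_n=\frac1n\sum_{i=1}^n I(X_i;\mathbf Y').$$

Among independently readable sequences with excess cost at most $\varepsilon$, let $J^*(\varepsilon,\rho)$ be the supremum of $\limsup J_n$. Let $P_e^*(\varepsilon,\rho)$ be the infimum of the lower limit of the word error rate, over the same sequences and all decoders that observe $\mathbf Y'$. The codes and decoders may depend on $\rho$.

Let $r$ be the correlation coefficient of $(V,Y)\sim Q$. The Gray labeling gives $1/2<Q(Y=v|V=v)<1$ for both values of $v$, so $0<r<1$. Let $r_\rho$ be the correlation coefficient between $Y$ and its BSC($\rho$) output $Y'$. Then $r_\rho\le1-2\rho$. Define

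$$\rho_0=\min_{v,y}\frac{Q_{V|Y}(v|y)}{Q_{V|Y}(v|0)+Q_{V|Y}(v|1)}\in(0,1/2).$$

For $\rho\le\rho_0$, the three bits can be arranged in a Markov chain $Y-Y'-V$. Its second channel is

$$\frac{(1-\rho)Q_{V|Y}(v|y')-\rho\, Q_{V|Y}(v|1-y')}{1-2\rho}\ \ge 0.\tag{3}$$

**Theorem 2.** *Under the assumptions of Section II-A, for every fixed $0<\rho\le\rho_0$,*

$$\lim_{\varepsilon\downarrow0}\frac{\ln J^*(\varepsilon,\rho)}{\ln\varepsilon}=\alpha:=\frac{\ln r_\rho}{\ln r}.$$

**Theorem 3.** *Under the same assumptions, let $\varepsilon\ge0$, $0<\rho<1/2$ and $k=\lceil \ln r/\ln(1-2\rho)\rceil$. Then*

$$J^*(\varepsilon,\rho)\le \frac{(Kk\varepsilon)^{1/(2k)}}{p_{\min}},\qquad P_e^*(\varepsilon,\rho)\ge1-p_{\max}-(Kk\varepsilon)^{1/(4k)}.\tag{4}$$

*Moreover, for each fixed $p_e\in(0,1-p_{\max})$, as $\varepsilon\downarrow0$,*

$$\sup\{\rho<1/2:\ P_e^*(\varepsilon,\rho)\le p_e\}=\Theta\big(1/\ln(1/\varepsilon)\big).\tag{5}$$

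**Example 1.** Take $m=1$ and costs $[0,1,1,2]$. Let the lower source be uniform and let $P(0)=p<1/2$. With its upper dictionaries frozen in their limiting order, the code of [8] writes $Y_i=V_i$ exactly when $X_i=1$. It attains $C^*=1/2+p$. If both pages are read through independent BSC($\rho$) channels, its upper-page error rate is $2\rho(1-\rho)$.

By (4), every independently readable sequence of the same cost has asymptotic error rate at least $p$, for every $\rho\in(0,1/2)$. This is the error rate of always guessing 1. Here $r=1-2p$ and $\rho_0=p$, so Theorem 2 gives

$$J^*(\varepsilon,\rho)=\varepsilon^{\ln(1-2\rho)/\ln(1-2p)+o(1)},\qquad 0<\rho\le p .$$

The parity-check calculation of [3] suggests this exponent. A parity of $d$ upper bits has squared correlation $(1-2p)^{2d}$ with the corresponding lower parity, and squared correlation $(1-2\rho)^{2d}$ with its own noisy reading. □

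## III. Error Propagation Analysis

We fix one code and bound its performance in terms of $\Delta$. The data $\mathbf X$ are independent of $\mathbf V$, although $\mathbf V$ resembles a noisy reading of $\mathbf Y$. We will show that information surviving in $\mathbf Y'$ would also be visible in an observation resembling $\mathbf V$.

### A. Preliminaries

Let $F$ be the random vector with entries $\mathbb 1\{X_i=w\}-P(w)$, indexed by positions $i$ and words $w$. For random vectors, write $\langle A,B\rangle=\mathbb E[A\cdot B]/n$. For an observation $U$, put

$$S(U)=\|\mathbb E[F|U]\|^2\le1 .$$

Pinsker's inequality and the bound $D\le\chi^2$ give

$$S(U)\le\frac1n\sum_iI(X_i;U)\le \frac{S(U)}{p_{\min}}.\tag{6}$$

By Cauchy–Schwarz, every decoder observing $U$ has word error rate at least $1-p_{\max}-\sqrt{S(U)}$.

We use three elementary facts about nonconstant bits. First, the law of a pair is determined by its marginals and its correlation. Second, correlations multiply along a binary Markov chain. For the third fact, call $\frac12\ln\frac{p}{1-p}$ the *position* of a Bernoulli($p$) bit. A pair with positions $u,u'$ and correlation $e^{-s}$ exists if and only if

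$$|u-u'|\le s,\tag{7}$$

and it has full support if and only if the inequality is strict. This follows by computing the probabilities of $01$ and $10$.

Our observations will carry side information. A *labeled variable* is a finite random variable $U$ together with a string $\mathbf Z\in\{0,1\}^N$ that is a function of $U$. A string is labeled by itself. For a full-support law $R$ on $\{0,1\}^2$, define the *defect* of two labeled variables by

$$\operatorname{def}_R(U,U')=D(P_{\mathbf{ZZ}'}\|R^N)+I(U;U')-I(\mathbf Z;\mathbf Z').$$

Equivalently, it is the divergence of $P_{UU'}$ from the reference law

$$R^N(\mathbf z,\mathbf z')\,P_{U|\mathbf Z}(u|\mathbf z)\,P_{U'|\mathbf Z'}(u'|\mathbf z').\tag{8}$$

Labels of probability zero are assigned dummy values of the variable. The defect is unchanged when the two variables are exchanged and $R$ is transposed.

**Lemma 4.** *Let $U-U'-U''$ be a Markov chain of labeled variables. Let $R,R',R''$ be the laws of $(Z,Z')$, $(Z',Z'')$, $(Z,Z'')$ in a full-support binary Markov chain $Z-Z'-Z''$. Then*

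$$\operatorname{def}_{R''}(U,U'')\le\operatorname{def}_R(U,U')+\operatorname{def}_{R'}(U',U'').$$

*Proof.* Form the three-variable analogue of (8) from the binary chain. Both this law and the true law factor as Markov chains. The divergence between them is therefore

$$\operatorname{def}_R(U,U')+\operatorname{def}_{R'}(U',U'')-D(P_{\mathbf Z'}\|R_{Z'}^N).$$

Discarding $U'$ cannot increase it. ∎

### B. A Bound for Every Noise Level

The next lemma is an entropy inequality of reverse-hypercontractive type; see [10], and [6] for the use of such inequalities in converses.

**Lemma 5.** *Let $T$ be a binary channel with all entries at least $t>0$. For any laws $\sigma,\pi$ and any product law $\nu$ on $\{0,1\}^N$,*

$$D(\pi\|\sigma T^N)\le t^{-3}\big[D(\pi\|\nu T^N)+D(\sigma\|\nu)\big].$$

The proof is in the Appendix. We use the lemma to pass from $\mathbf V$ to any observation that resembles a noisier version of $\mathbf V$.

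**Lemma 6.** *Let $(V,Y)\sim Q$, and obtain $Z$ from $V$ through a binary channel $T$ with entries at least $t>0$. Let $R$ be the law of $(Y,Z)$. If $U$ is labeled and $\mathbf X-\mathbf Y-U$ is a Markov chain, then*

$$S(U)\le t^{-3}\big(\operatorname{def}_R(\mathbf Y,U)/n+\Delta\big).$$

*Proof.* Let $\mathbf Z$ be the label of $U$. Since $\mathbf X$ and $\mathbf V$ are independent, $P_{\mathbf V|\mathbf X}T^N$ does not depend on $\mathbf X$. Convexity and Lemma 5, with $\nu=Q_{V|Y}^N(\cdot|\mathbf y)$, give

$$
\begin{aligned}
I(\mathbf X;\mathbf Z)&\le D(P_{\mathbf Z|\mathbf X}\|P_{\mathbf V|\mathbf X}T^N\,|\,P_{\mathbf X})\\
&\le D(P_{\mathbf Z|\mathbf{XY}}\|P_{\mathbf V|\mathbf{XY}}T^N\,|\,P_{\mathbf{XY}})\\
&\le t^{-3}\big[D(P_{\mathbf Z|\mathbf Y}\|R^N_{Z|Y}\,|\,P_{\mathbf Y})+D(P_{\mathbf V|\mathbf{XY}}\|Q^N_{V|Y}\,|\,P_{\mathbf{XY}})\big].
\end{aligned}
$$

The first term in brackets is at most $D(P_{\mathbf{YZ}}\|R^N)$. The second is at most $D(P_{\mathbf{VY}}\|Q^N)+I(\mathbf X;\mathbf V|\mathbf Y)\le n\Delta$.

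The Markov property also gives $I(\mathbf X;U|\mathbf Z)\le I(\mathbf Y;U|\mathbf Z)$, which is the remaining part of the defect. Add the two bounds. Since the words are independent, (6) gives $nS(U)\le I(\mathbf X;U)$. ∎

*Proof of (4) and of the upper bound in (5).* Extend $\mathbf Y_0=\mathbf Y$ to a Markov chain

$$\mathbf Y_0-\mathbf Y_0'-\mathbf Y_1-\mathbf Y_1'-\cdots-\mathbf Y_k$$

by alternately applying BSC($\rho$) and the posterior channel $P_{\mathbf Y|\mathbf Y'}$. Each of the $2k$ links has defect $D(P_{\mathbf Y}\|Q_Y^N)\le n\Delta$ with respect to the law of $(Y,Y')$ or its transpose.

The ends of the corresponding binary chain have marginals $Q_Y$ and correlation $r_\rho^{2k}=wr^2$, where $w\le1$. Their law has the form required in Lemma 6, with

$$T=wQ_{Y|V}+(1-w)Q_Y,\qquad t=\min_{v,y}Q(y|v).$$

Lemmas 4 and 6 give $S(\mathbf Y_k)\le t^{-3}(2k+1)\Delta$.

Let $f=\mathbb E[F|\mathbf Y]$, and let $\Gamma$ be the transition operator from $\mathbf Y_0$ to $\mathbf Y_1$. This operator is self-adjoint and positive semidefinite, and $\|f\|\le1$. Jensen's inequality for its spectral measure gives

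$$S(\mathbf Y')^{2k}=\langle f,\Gamma f\rangle^{2k}\le\langle f,\Gamma^{2k}f\rangle=S(\mathbf Y_k)\le Kk\Delta .$$

Together with (2), (6) and the error bound following (6), this proves (4).

If $P_e^*\le p_e$, then $(1-p_{\max}-p_e)^{4k}\le Kk\varepsilon$, so $k=\Omega(\ln(1/\varepsilon))$. Since $k\le1+\ln(1/r)/(2\rho)$, we obtain $\rho=O(1/\ln(1/\varepsilon))$. ∎

### C. The Exact Exponent

The preceding argument loses at least a factor of two in the exponent. For an exact product distribution, the fraction of $S$ retained in successive noise steps of equal correlation is nondecreasing. A code distribution can be nearly singular with respect to the product distribution, so we need a substitute for this property.

The next lemma recovers it, up to a constant, by adding side information. If much side information is needed, the retained fraction increases accordingly.

**Lemma 7.** *Let $R$ and $R^+$ be full-support laws of binary pairs $(Z^-,Z)$ and $(Z,Z^+)$, with the same marginal for $Z$ and the same correlation. Let $\mathbf X-U^--U$ be a Markov chain with $U^-,U$ labeled and $S(U)>0$. Then there are an integer $L\ge1$ and a channel from $U$ to a labeled variable $U^+$ such that*

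$$\operatorname{def}_{R^+}(U,U^+)\le4L\operatorname{def}_R(U^-,U),\qquad \frac{S(U^+)}{S(U)}\ge\frac{L^{1/3}}8\cdot\frac{S(U)}{S(U^-)}.$$

*Proof.* Put $\eta=\operatorname{def}_R(U^-,U)$, $\tau=S(U)/S(U^-)$ and $f(U)=\mathbb E[F|U]$. Let $U'$ be a conditionally independent copy of $U$ given $U^-$. The Markov property gives $\langle f(U),\mathbb E[F|U^-]\rangle=S(U)$. By Cauchy–Schwarz,

$$\langle f(U),f(U')\rangle=\|\mathbb E[f(U)|U^-]\|^2\ge\tau S(U).\tag{9}$$

*Step 1: a channel for each $L$.* Let $B$ be the law of two conditionally independent copies of the bit $Z$ given $Z^-$. Lemma 4 gives $\operatorname{def}_B(U,U')\le2\eta$.

Because $R$ and $R^+$ have the same correlation, $B$ is also the law of two conditionally independent copies $Z,Z'$ given $Z^+$. Let $B_3$ be the law of this triple. Generate $\mathbf Z^+$ from the labels of $U,U'$, coordinate by coordinate, using $B_3(z^+|z,z')$. The divergence of $P_{UU'\mathbf Z^+}$ from

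$$B_3^N(\mathbf z,\mathbf z',\mathbf z^+)\,P_{U|\mathbf Z}(u|\mathbf z)\,P_{U|\mathbf Z}(u'|\mathbf z')$$

equals $\operatorname{def}_B(U,U')$. Under this reference law, $U$ and $U'$ are conditionally independent given $\mathbf Z^+$. Conditional mutual information is the least divergence from a law with that property. This observation and marginalization give

$$I(U;U'|\mathbf Z^+)\le2\eta,\qquad \operatorname{def}_{R^+}(U,\mathbf Z^+)\le2\eta .$$

Given $(U,\mathbf Z^+)$, draw independent copies $U_1',\dots,U_L'$ of $U'$. Put $U_L^+=(\mathbf Z^+,U_1',\dots,U_L')$, with label $\mathbf Z^+$. Then

$$\operatorname{def}_{R^+}(U,U_L^+)=\operatorname{def}_{R^+}(U,\mathbf Z^+)+I(U;U_1',\dots,U_L'|\mathbf Z^+)\le2\eta+2L\eta\le4L\eta .$$

We use the conditional law of $U_L^+$ given $U$ as a channel, with fresh randomness. Thus $S_L:=S(U_L^+)=\|\mathbb E[f(U)|U_L^+]\|^2$.

*Step 2: the choice of $L$.* On vector-valued functions of $(U,\mathbf Z^+)$, define

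$$(\Pi\psi)(U,\mathbf Z^+)=\mathbb E[\psi(U',\mathbf Z^+)\,|\,U,\mathbf Z^+].$$

The joint law is symmetric in $U,U'$, so $\Pi$ is a self-adjoint contraction. For $0<x\le1$, let $f_x$ be the projection of $f$ onto the eigenspaces with eigenvalues at least $x$. There is a function $\psi$ with $\Pi\psi=f_x$ and $\|\psi\|\le\|f_x\|/x$.

Take $L=\lceil x^{-2}\rceil$ and $\bar\psi=L^{-1}\sum_i\psi(U_i',\mathbf Z^+)$. Its conditional mean given $(U,\mathbf Z^+)$ is $f_x$. Hence

$$\langle f,\bar\psi\rangle=\|f_x\|^2,\qquad\|\bar\psi\|^2\le\|f_x\|^2+\|\psi\|^2/L\le2\|f_x\|^2 .$$

Since $\bar\psi$ is a function of $U_L^+$, Cauchy–Schwarz gives $S_L\ge\|f_x\|^2/2$. By (9) and the spectral theorem,

$$\tau S(U)\le\langle f,\Pi f\rangle\le\int_0^1\|f_x\|^2dx\le2\int_0^1S_{\lceil x^{-2}\rceil}\,dx .$$

If $S_L<\tau S(U)L^{1/3}/8$ for every $L$, the right side would be at most

$$\frac{\tau S(U)}4\int_0^1(2/x^2)^{1/3}dx=\frac{3\cdot2^{1/3}}4\,\tau S(U)<\tau S(U).$$

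This is a contradiction, so some $L$ has the required property. ∎

*Proof of the converse in Theorem 2.* Fix an integer $k\ge1$. Put $\delta=\ln(1/r_\rho)/k$ and $\ell=\lfloor k/\alpha\rfloor+1$. By (3), $r\le r_\rho$, so $\ell>k$.

We first construct a binary Markov chain $Z_0-\cdots-Z_\ell$ whose links all have correlation $e^{-\delta}$. Let $u_0,u_k,u_\ell$ be the positions of $Y,Y',V$. By (3) and (7),

$$|u_0-u_k|<k\delta,\qquad |u_k-u_\ell|\le\ln(r_\rho/r)<(\ell-k)\delta .$$

Choose the other positions by linear interpolation on these two intervals. By (7), the chain exists and has full support.

The pair $(Z_0,Z_k)$ has the law of $(Y,Y')$. The pair $(Z_0,Z_\ell)$ has the marginals of $(Y,V)$ and correlation $wr$ for some $w<1$. It therefore has the form required in Lemma 6: the channel $T$ keeps $V$ with probability $w$ and otherwise resamples it from $Q_V$. We may take $t=(1-w)\theta$.

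Pass $\mathbf Z_0=\mathbf Y$ through the first $k$ links, coordinate by coordinate, to obtain $\mathbf Z_1,\dots,\mathbf Z_k$. By data processing, each link has defect at most $n\Delta$. Put $s=S(\mathbf Y')^{1/k}$. We may assume that $s>0$.

Let $j_0\ge1$ be the first index with $S(\mathbf Z_{j_0})\ge s^{j_0}$. The index $k$ qualifies, so $j_0\le k$. Minimality and $S(\mathbf Z_0)\le1$ give $S(\mathbf Z_{j_0-1})\le s^{j_0-1}$. Hence

$$S(\mathbf Z_{j_0})/S(\mathbf Z_{j_0-1})\ge s .$$

Set $U_j=\mathbf Z_j$ for $j\le j_0$, and construct $U_{j_0+1},\dots,U_\ell$ by applying Lemma 7 along the binary chain. Let $\Lambda_j$ be the product of the integers $L$ used up to step $j$. By induction, for $j_0\le j\le\ell$,

$$1\ge\frac{S(U_j)}{S(U_{j-1})}\ge8^{-\ell}\Lambda_j^{1/3}s,\qquad \operatorname{def}(U_{j-1},U_j)\le4^\ell\Lambda_j\,n\Delta .$$

The first pair of inequalities gives $\Lambda_j\le8^{3\ell}s^{-3}$. Thus the side information costs a factor $s^{-3}$ only once over the whole chain, and every link has defect at most $2048^\ell s^{-3}n\Delta$. Multiplying the ratios and applying Lemmas 4 and 6, we obtain

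$$8^{-\ell^2}s^\ell\le S(U_\ell)\le t^{-3}\big(\ell\,2048^\ell s^{-3}+1\big)\Delta .$$

Therefore $S(\mathbf Y')\le(K_{k,\rho}\Delta)^{k/(\ell+3)}$, where $K_{k,\rho}$ does not depend on $n$ or on the code. By (2) and (6),

$$\liminf_{\varepsilon\downarrow0}\frac{\ln J^*(\varepsilon,\rho)}{\ln\varepsilon}\ge\frac k{\ell+3}.$$

The right side tends to $\alpha$ as $k\to\infty$. ∎

## IV. Codes That Attain the Bounds

The parities in Example 1 have no low-degree component when the upper bits are unbiased, but they do when the bits are biased. We replace them by Gaussian fields whose covariance is exactly a $d$th power. Such fields come from spin-glass models [2], which Sourlas [17] connected to coding. For encoding we use the likelihood encoder and a soft-covering argument, as in [16].

### A. Encoder and Decoder

Fix $\gamma\in(0,1)$ and $r^2<\kappa_1<\kappa<1$. Let $d$ be a sufficiently large integer, held fixed as $n\to\infty$. Put

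$$\beta=\kappa^d,\qquad\lambda=2\kappa_1^d/p_{\min},\qquad M=\lceil e^{\lambda n}\rceil .$$

Divide the wordline into a *header* of $\lceil\beta N\rceil$ cells and a *body* of the remaining $N_1$ cells. Increase $\mu$ in (1) to obtain a law $\widetilde Q$ with

$$(1-\beta)H_{\widetilde Q}(Y|V)=b+\beta .$$

This is possible for large $d$, and $\widetilde Q-Q=O(\beta)$.

*Lower page.* Choose $\phi_1$ so that, with probability tending to one, the fraction of zeros in the body is within $2n^{-1/4}$ of $\theta$. Call such a body *typical*. If $a=\ln 2$, the identity map suffices.

Otherwise, a set of at most $e^{Na+n^{2/3}}$ source sequences has probability tending to one. Since $h'(\theta)>0$, there are more strings than this whose header and body both have zero fraction $\theta+n^{-1/4}$, up to rounding. Map the former set into the latter and extend the map to a bijection.

*Candidate upper pages.* For a typical body $\mathbf v$, let $\nu_{\mathbf v}$ be $\widetilde Q_{Y|V}^{N_1}(\cdot|\mathbf v)$ conditioned on the joint type being within $n^{-1/5}$ of $\widetilde Q$. For large $n$,

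$$\nu_{\mathbf v}\le2\widetilde Q_{Y|V}^{N_1}(\cdot|\mathbf v),\qquad\max_{\mathbf y}\nu_{\mathbf v}(\mathbf y)\le e^{-N(b+\beta)+o(N)}.\tag{10}$$

*Decoding maps.* For $\mathbf y\in\{0,1\}^{N_1}$, subtract its empirical mean and normalize to obtain a unit vector $\xi(\mathbf y)$. For constant strings, use any unit vector. Put $\omega(\mathbf y,\tilde{\mathbf y})=\xi(\mathbf y)\cdot\xi(\tilde{\mathbf y})$.

For $i\le\gamma n$, let $G_i(\mathbf y)$ be the inner product of $\xi(\mathbf y)^{\otimes d}$ with a standard Gaussian tensor, chosen independently for each $i$. The field $G_i$ has covariance $\omega^d$. Let $\chi$ be a quantizer with interval cells that maps a standard Gaussian to a word with law $P$.

Define $g(\mathbf y)_i=\chi(G_i(\mathbf y))$ for $i\le\gamma n$. For $i>\gamma n$, draw $g(\mathbf y)_i$ from $P$, independently for every $i$ and $\mathbf y$. Each $g(\mathbf y)$ has law $P^n$. Let $g_1,\dots,g_M$ be independent copies of this random map.

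*Upper page.* Given the data $\mathbf x$ and a typical $\mathbf v$, select $(j,\mathbf y)$ with probability proportional to

$$\nu_{\mathbf v}(\mathbf y)\,\mathbb 1\{g_j(\mathbf y)=\mathbf x\}.$$

If no such pair exists, or if $\mathbf v$ is not typical, select any pair. Write $\mathbf y$ in the body and a channel codeword for $j$ in the header.

The header rate is $O((\kappa_1/\kappa)^d)$, which is below the capacity of BSC($\rho_0$) for large $d$. We may therefore use a header code whose error probability vanishes for every $\rho\le\rho_0$. The decoder recovers $j$ and applies $g_j$ to the body that it reads. It does not use the lower page.

### B. Performance

Define $\widehat P_{\mathbf v}(\mathbf x)=M^{-1}\sum_j\nu_{\mathbf v}\{\mathbf y:g_j(\mathbf y)=\mathbf x\}$.

**Lemma 8.** *For every sufficiently large $d$, we have $\mathbb E\|\widehat P_{\mathbf v}-P^n\|_1\to0$ uniformly over typical $\mathbf v$.*

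*Proof.* We have $\mathbb E\widehat P_{\mathbf v}=P^n$. It therefore suffices to consider a typical set of sequences $\mathbf x$, of probability tending to one, on which $P^n(\mathbf x)=e^{-Nb+o(N)}$ and the first $\lfloor\gamma n\rfloor$ words have probability $e^{-\gamma Nb+o(N)}$.

Draw $\mathbf y,\tilde{\mathbf y}$ independently from $\nu_{\mathbf v}$ and put

$$W=\frac{\Pr_g\{g(\mathbf y)=g(\tilde{\mathbf y})=\mathbf x\}}{P^n(\mathbf x)^2}.$$

Then $\operatorname{Var}\widehat P_{\mathbf v}(\mathbf x)\le P^n(\mathbf x)^2\,\mathbb EW/M$.

Gebelein's inequality [4] states that $|\operatorname{Cov}(\psi(G),\psi(G'))|\le|s|\operatorname{Var}\psi(G)$ for standard jointly Gaussian variables with correlation $s$. Apply it to the indicators of the quantizer cells. Together with the trivial bound $\Pr\{\chi(G)=\chi(G')=w\}\le P(w)$, it gives

$$W\le\min\big\{e^{n|\omega|^d/p_{\min}},\ e^{\gamma Nb+o(N)}\big\}\qquad\text{if }\mathbf y\ne\tilde{\mathbf y}.\tag{11}$$

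On the support of $\nu_{\mathbf v}$, each coordinate of $\xi$ has magnitude at least $1/(K\sqrt{N_1})$. Its sign determines the corresponding bit. Thus $|\omega|\ge1-\zeta$ forces $\tilde{\mathbf y}$ to lie within Hamming distance $K\zeta N_1$ of $\mathbf y$ or its complement. Fix $\zeta\in(0,1-\kappa_1)$, independently of $d$, with $K\zeta<1/2$ and $h(K\zeta)<(1-\gamma)b$.

We split $\mathbb EW$ into four parts.

1. Suppose that $\mathbf y=\tilde{\mathbf y}$. Then $W=e^{Nb+o(N)}$. By (10), the contribution is at most $e^{-\beta N+o(N)}$.

2. Suppose that $\mathbf y\neq\tilde{\mathbf y}$ and $|\omega|\ge1-\zeta$. By (10) and (11), the contribution is at most $2e^{N(h(K\zeta)-b+\gamma b)+o(N)}=o(1)$.

3. Suppose that $\kappa_1<|\omega|<1-\zeta$. Under $\widetilde Q$, two conditionally independent copies of $Y$ given $V$ have correlation $r^2+O(\beta)$. Apply Hoeffding's inequality to the three empirical means that determine $\omega$, and use (10). This event has probability at most $e^{-n\zeta'}$ for large $n$, with $\zeta'>0$ independent of large $d$. Its contribution is at most $e^{-n\zeta'+n(1-\zeta)^d/p_{\min}}$, which is $o(1)$ for large $d$.

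4. Suppose that $|\omega|\le\kappa_1$. By (11), the contribution is at most $e^{\lambda n/2}$.

Hence $\mathbb EW/M\to0$ uniformly. Summing the standard deviations over typical $\mathbf x$ completes the proof. ∎

Let $\tilde r_\rho$ be the value of $r_\rho$ computed under $\widetilde Q$. Put $e(s)=\Pr\{\chi(G)\ne\chi(G')\}$, where $G,G'$ are standard Gaussians with correlation $s$.

**Lemma 9.** *For every sufficiently large $d$ and every $0<\rho\le\rho_0$, there is an independently readable sequence with vanishing noiseless block error probability and excess cost at most $K\kappa^d$ such that*

$$\liminf_nJ_n\ge K^{-1}\gamma^2\,\tilde r_\rho^{\,2d}.$$

*Its word error rate on BSC($\rho$) is at most $1-\gamma+e(\tilde r_\rho^{\,d})+o(1)$.*

*Proof.* Consider an auxiliary experiment in which $j$ is uniform, $\mathbf y\sim\nu_{\mathbf v}$, and $\mathbf x=g_j(\mathbf y)$. Our encoder samples from its posterior law. By Lemma 8, this experiment and the actual one are within total variation distance $o(1)$, jointly with the random maps and the read noise.

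In the auxiliary experiment, $g_j(\mathbf y)=\mathbf x$ always holds, and the cost per cell is at most $C^*+K\beta+o(1)$. The noisy body $\mathbf y'$ satisfies $\omega(\mathbf y,\mathbf y')\to\tilde r_\rho$ in probability. Given $(j,\mathbf y,\mathbf y')$, the pairs $(G_i(\mathbf y),G_i(\mathbf y'))$ belonging to $g_j$ are i.i.d. Gaussian with correlation $\omega(\mathbf y,\mathbf y')^d$. The law of large numbers gives the stated bound on the fraction of wrong words.

Let $w$ be the word whose quantizer cell is the upper tail $[z,\infty)$. The threshold $z$ is finite because $b>0$. With $s=\tilde r_\rho^{\,d}$, the law of large numbers also gives

$$\frac1n\sum_{i\le\gamma n}\big(\mathbb 1\{x_i=w\}-P(w)\big)\mathbb 1\{G_i(\mathbf y')\ge0\}\ \longrightarrow\ \gamma\operatorname{Cov}\big(\mathbb 1\{G\ge z\},\mathbb 1\{G'\ge0\}\big).\tag{12}$$

The covariance vanishes at $s=0$. Its derivative in $s$ is the bivariate Gaussian density at $(z,0)$, which is positive. It is therefore at least $s/K$ on $[0,1]$.

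All these conclusions hold in probability, so they transfer to the actual experiment. By averaging, we can fix the maps and the encoder's random seed so that they still hold and the header is still decoded with probability tending to one.

With the decoded header in place of $j$, the last indicator in each summand of (12) is a function of $\mathbf Y'$. By Cauchy–Schwarz, the expectation of the left side is at most $\sqrt{S(\mathbf Y')}+o(1)$. The bound on $J_n$ follows from (6). ∎

*Completion of the proof of Theorem 2.* Take $\gamma=1/2$ and the least $d$ with $K\kappa^d\le\varepsilon$. As $\varepsilon\downarrow0$, we have $d\sim\ln\varepsilon/\ln\kappa$ and $\tilde r_\rho\to r_\rho$. Lemma 9 gives

$$\limsup_{\varepsilon\downarrow0}\frac{\ln J^*(\varepsilon,\rho)}{\ln\varepsilon}\le\frac{2\ln r_\rho}{\ln\kappa}.$$

Letting $\kappa\downarrow r^2$ gives $\alpha$, which matches the converse. ∎

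*Completion of the proof of Theorem 3.* Take $\gamma=1-p_e/2$, fix $\kappa$, and choose $d=O(\ln(1/\varepsilon))$ as above. The marginal $\widetilde Q_Y$ stays bounded away from the point masses, so $\tilde r_\rho\ge1-K\rho$ and $\tilde r_\rho^{\,d}\ge1-Kd\rho$.

Also, $e(s)\to0$ as $s\to1$. Thus $e(\tilde r_\rho^{\,d})\le p_e/2$ when $\rho$ is a sufficiently small constant multiple of $1/d$. Lemma 9 gives the lower bound in (5). ∎

## V. Conclusion

We studied the price of making the upper page of an MLC shaping code independently readable. Under the assumptions of Section II-A, minimum cost forces the loss of all information about an average word at every fixed positive noise level. With excess cost $\varepsilon$ and $0<\rho\le\rho_0$, the best codes retain $\varepsilon^{\ln r_\rho/\ln r+o(1)}$ nats per word. The noise level tolerable at a fixed nontrivial word error rate decreases only as $1/\ln(1/\varepsilon)$.

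The results take the page length to infinity first, and the construction is not efficient. We have not determined the exponent for $\rho>\rho_0$, where Theorem 3 still applies. Codes whose lower page also depends on the upper data are outside our model.

## Appendix: Proof of Lemma 5

We use a sequential coupling in the manner of Marton [9] to generate $\mathbf v\sim\sigma$ and $\mathbf z\sim\pi$. Given the first $j-1$ pairs, put $\sigma_j=\sigma(\cdot|v^{j-1})$ and $\pi_j=\pi(\cdot|z^{j-1})$. Let $e_j$ be the total variation distance between $\pi_j$ and $\sigma_jT$.

Choose a bit $z$ with $\pi_j(z)\ge(\sigma_jT)(z)$, and define

$$s_j=\frac{e_j}{(\sigma_jT)(1-z)}\le\min\{1,e_j/t\},\qquad T_j(\cdot|v)=(1-s_j)T(\cdot|v)+s_j\delta_z .$$

Then $\sigma_jT_j=\pi_j$. Draw $v_j\sim\sigma_j$ and $z_j\sim T_j(\cdot|v_j)$. The resulting strings have the required marginals. The bound $D\le\chi^2$ gives

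$$D\big(T_j(\cdot|v)\,\|\,T(\cdot|v)\big)\le s_j^2/t\le e_j^2/t^3 .$$

Compare this coupling with the law $\sigma(\mathbf v)T^N(\mathbf z|\mathbf v)$. The chain rule and data processing give

$$D(\pi\|\sigma T^N)\le t^{-3}\sum_j\mathbb Ee_j^2 .$$

Let $\nu_j$ be the $j$th marginal of $\nu$. By the triangle inequality, $e_j\le\mathrm{TV}(\pi_j,\nu_jT)+\mathrm{TV}(\sigma_j,\nu_j)$. Pinsker's inequality then gives

$$e_j^2\le D(\pi_j\|\nu_jT)+D(\sigma_j\|\nu_j).$$

Taking expectations and summing over $j$ proves the lemma. ∎

## References

[1] R. Ahlswede and Z. Zhang, "Coding for write-efficient memory," *Inf. Comput.*, vol. 83, 1989.

[2] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[3] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[4] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, 1941.

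[5] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[6] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[7] Y. Liu, P. Huang, A. W. Bergman, and P. H. Siegel, "Rate-constrained shaping codes for structured sources," arXiv:2001.02748, 2020.

[8] Y. Liu and P. H. Siegel, "On the performance of direct shaping codes," arXiv:2007.05638, 2020.

[9] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[10] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[11] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

[12] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

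[13] E. Sharon and I. Alrod, "Coding scheme for optimizing random I/O performance," arXiv:1202.6481, 2012.

[14] E. Sharon et al., "Data shaping for improving endurance and reliability in sub-20nm NAND," Flash Memory Summit, 2014.

[15] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[16] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] N. Sourlas, "Spin-glass models as error-correcting codes," *Nature*, vol. 339, 1989.
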